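# THE TIMING OF SOCIAL LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myopic Bayesian agents who watch each other's binary actions lose most of their information. We show that at any one deadline this loss can be removed by controlling what they see. A moderator holds repeated secret ballots and, until the verdict, announces only whether there will be another. For any number of agents with arbitrary conditionally independent signals, a suitable stopping rule errs with probability $\varepsilon^{1-o(1)}$, where $\varepsilon$ is the error probability when all signals are pooled. When binary signals arrive over time and there are several deadlines, we determine exactly which error exponents some information policy can attain. Full efficiency at one deadline is possible if and only if the earlier targets do not exceed what an isolated agent achieves. The rational groupthink rate is the limiting case of frequent deadlines.

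JEL classifications: D71, D82, D83

## 1. Introduction

The members of a jury or an expert panel each know something that the others do not, and often convey it only by taking sides. Harel, Mossel, Strack and Tamuz [2014], henceforth HMST, measured how much is lost in this way. In their model two myopic Bayesian agents receive a signal in every period and guess a binary state. An agent who watches the other's guesses obtains at most 57% of the other's information. When each watches the other, the figure drops to at most 38%. HMST suggest that a planner might do better by keeping the agents apart for a while. They end by asking whether all of the information can flow in both directions.

We determine what such a planner can achieve. He sees the agents' actions and decides what each agent is told. He cannot see signals, pay the agents, or ask them to encode anything: every action is the agent's best guess of the state, given all that she knows.

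Keeping the agents apart and then holding an open meeting is not enough. In a large group this loses about half of the information, or more (Proposition 4). Our first main result is that a secret meeting loses none (Theorem 1). The agents vote repeatedly. After each ballot a moderator computes how surprising the votes so far are under the state that fits them best. He calls another ballot as long as this surprise, plus a random head start, keeps up with a clock. An agent who is called to vote again infers that the evidence against her view is growing, and the time at which she gives in reveals the strength of her signal. The verdict has the same error exponent as the pooled signals. The signals need not be identically distributed, symmetric or bounded.

This accuracy has a price. Agents who have heard a reliable verdict respond less to their later signals, and no message can make them forget it. Our second main result computes the price exactly in the HMST model, for any number of agents (Theorem 2). Given any deadlines and a target exponent for each, an explicit recursion decides whether some policy meets all the targets. For example, if each deadline is $\rho$ times the previous one, then in large groups the known ceiling on the speed of learning is multiplied by exactly $\rho$.

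The main difficulty is that agents draw inferences from everything the moderator does, and a message that is too convincing silences them. We bound the weight of a message history by exhibiting a second history that looks the same to the agent and is sufficiently likely in the other state.

**Relation to the literature.** Harel et al. [2021], Huang, Strack and Tamuz [2024] and Brandl [2025] bound the rate of learning independently of the number of agents. Rospuskova [2026] and Liu [2026] show that groups nevertheless learn faster than individuals. The closest result is Liu's. For symmetric binary signals he proves that the complete network attains the groupthink rate of Harel et al., and that no fixed network gives every agent a higher rate. These papers concern rates that hold at all large times on a fixed network. Our upper bound in Section 5 extends the groupthink argument of HMST and Liu to arbitrary policies and time-dependent targets. The constructions in Sections 4 and 6 are the main contribution.

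Mossel and Tamuz [2010] study repeated sincere voting in public, and Rhim and Goyal [2012] compare secret and public votes in a team whose members vote once. That the mere continuation of a conversation is informative goes back to Geanakoplos and Polemarchakis [1982]. Our moderator weakens a message by occasionally sending it without cause, a device from Kamenica and Gentzkow [2011], Kremer, Mansour and Perry [2014] and Che and Hörner [2018]. Koh and Li [2026] also use an initial period of silence. In the last three papers the designer observes outcomes, whereas here all the evidence is private.

## 2. Definitions and results

### 2.1. The probability space

The state $\Theta\in\{+,-\}$ is uniform. We write $\mathbb P^\pm$ and $\mathbb E^\pm$ for probability and expectation given $\Theta=\pm$. There are $n\ge2$ agents. We consider two signal structures.

*One-shot signals.* Agent $i$ receives one signal $X^i$ at the outset. The signals are independent given $\Theta$. The two conditional laws of $X^i$ are mutually absolutely continuous and otherwise arbitrary, with log-likelihood ratio $L^i$. An observer of all the signals errs with probability
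$$\varepsilon=\tfrac12\,\mathbb E^-\big[\min\{1,e^{L^1+\dots+L^n}\}\big].$$

*Repeated signals.* As in HMST, in each period each agent receives a binary signal that equals $\Theta$ with probability $p\in(1/2,1)$, independently given $\Theta$. Put $q=1-p$, $\ell=\log(p/q)$ and $\mu=(p-q)\ell$. Let $L^i_t$ be the log-likelihood ratio of her first $t$ signals.

### 2.2. Policies and actions

A *policy* is run by a moderator who sees only actions. Before each period he sends each agent a message from a finite set, which may depend on past actions and on his own coin tosses. The policy is commonly known. Every observation network, and every schedule of observations, is a policy.

Agent $i$'s action $A^i_t$ is the state that she considers more likely, given her signals and messages. Ties are broken by a fixed deterministic rule. Her strategy in period $t$ depends only on the policy up to then, so a policy can be defined recursively in terms of earlier strategies.

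Given a history, the *cell* $W^i$ is the set of signal realizations that would lead agent $i$ to her actions, given her messages. By conditional independence,
$$\mathbb P^\pm[\text{history}]=\pi\cdot\prod_i\mathbb P^\pm[W^i],\tag{1}$$
where $\pi$, the probability of the moderator's choices, does not depend on the state.

Let $Q^\pm$ be the probability in state $\pm$ that agent $i$ would receive her messages if her actions were frozen at their realized values. It is the sum of $\pi\prod_{j\ne i}\mathbb P^\pm[W^j]$ over the histories consistent with her actions and messages. Her posterior log-likelihood ratio is her private one plus the *social evidence* $S^i_t=\log(Q^+/Q^-)$.

### 2.3. Asymptotics

For repeated signals, define
$$\Lambda(\lambda)=-\log\big(p^\lambda q^{1-\lambda}+p^{1-\lambda}q^\lambda\big),\qquad I(y)=\max_{0\le\lambda\le1/2}\{\Lambda(\lambda)-\lambda y\}.$$
Then $\mathbb E^-[e^{\lambda L^i_t}]=e^{-t\Lambda(\lambda)}$. The function $I$ is convex and $\frac12$-Lipschitz. It equals $D_{KL}(\frac12+\frac y{2\ell}\,\|\,p)$ on $[0,\mu]$ and vanishes beyond $\mu$. An isolated agent has error exponent $a_p=I(0)=\Lambda(1/2)$, and the pooled signals have exponent $na_p$.

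Fix $0=s_0<s_1<\dots<s_K$, and let $t_k=\lfloor s_kT\rfloor$ be the *deadlines*. A vector $(E_1,\dots,E_K)\ge0$ is *attainable* if there are policies, one for each $T$, such that
$$\liminf_{T\to\infty}-\frac1T\log\mathbb P[A^i_{t_k}\ne\Theta]\ge E_k\quad\text{for all }i\text{ and }k.$$

### 2.4. Main results

**Theorem 1** (Secret ballots). *Consider one-shot signals, and let $\Gamma=\log(1/\varepsilon)$. There is a policy that holds at most $\lceil\sqrt{\Gamma/n}\rceil$ ballots, publicly announces after each one either "again" or a verdict, and satisfies*
$$\mathbb P[\text{verdict}\ne\Theta]\le\varepsilon\cdot\exp\big(12\,n^{3/2}\sqrt\Gamma\big).$$

Every action taken after the verdict is at least as accurate, since the agent could copy it. For fixed $n$ the bound is $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$, uniformly over signal distributions.

For repeated signals and targets $E_1,\dots,E_K$, put $\sigma_0=0$ and define recursively
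$$g_k=\min\Big\{\sum_{l\le k}(s_l-s_{l-1})I(y_l)\ :\ y\ge0,\ \ \sum_{l\le j}(s_l-s_{l-1})y_l\le\sigma_{j-1}\text{ for all }j\le k\Big\},\tag{2}$$
$$\sigma_k=\max\{\sigma_{k-1},\,E_k-g_k\}.$$
Informally, $\sigma_kT$ is the social evidence that an agent needs in order to meet the first $k$ targets. If that evidence is misleading, then $e^{-g_kT}$ is the probability that her own signals fail to overturn it before deadline $k$.

**Theorem 2** (Attainable exponents). *The vector $(E_1,\dots,E_K)$ is attainable if and only if $E_k\le ng_k$ for every $k$.*

**Corollary 3.**

1. *A vector with $E_K=na_ps_K$ is attainable if and only if $E_k\le a_ps_k$ for all $k<K$.*
2. *Let $s_k=\rho^k$ for $k\ge1$, where $\rho>1$, and let $x$ be the unique solution of*
$$x=I\big((n-1)x/\rho\big).$$
*Then $(\gamma s_1,\dots,\gamma s_K)$ is attainable for every $K$ if and only if $\gamma\le nx$.*

As $\rho\downarrow1$, the rate $nx$ tends to the groupthink rate; for $n=2$ the limiting equation is equation (13) of HMST. As $\rho\to\infty$, it tends to $na_p$. As $n\to\infty$ with $\rho$ fixed, it tends to $\rho\mu$. The ceiling of Harel et al. [2021] and Brandl [2025] on rates that hold at all times is $\mu$.

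### 2.5. Information transmission efficiency

An exponent $\gamma$ per period is what an agent would obtain from her own signals and a fraction $(\gamma/a_p-1)/(n-1)$ of everyone else's. For $n=2$ this fraction is the efficiency defined by HMST. By Corollary 3, all agents can have 100% efficiency at one deadline, but not at two. For two agents and geometric deadlines, the optimal efficiency tends, as $p\downarrow1/2$, to
$$\frac{8}{\big(1+\sqrt{1+1/\rho}\big)^2}-1.$$
This is about 37% as $\rho\downarrow1$, 62% for $\rho=2$, and 91% for $\rho=10$.

## 3. Observing all actions at a late meeting

We first show that delay alone does not suffice.

**Proposition 4.** *With repeated signals, suppose that the actions from period $T-R$ on are public and the earlier ones are hidden, where $1\le R=o(T)$. Then*
$$\limsup_{T\to\infty}-\frac1T\log\mathbb P[A^i_T\ne\Theta]\le\frac{n+3}2a_p+\frac\ell2 .$$

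*Proof.* Let $k$ be the least integer with $(2k-n-1)a_p>\ell$. It suffices to bound the exponent by $ka_p$. If $k>n$, the pooled signals already give this bound, so let $k\le n$.

The first public actions are conditionally independent, and in either state each is wrong with probability $e^{-a_pT+o(T)}$. With probability $e^{-ka_pT+o(T)}$, exactly $k$ of them are wrong. Every agent then has social evidence at least $(2k-n-1)a_pT-o(T)>\ell T$ for the wrong state. No private signals can outweigh this. The next actions are therefore wrong and uninformative, and this repeats through period $T$. $\square$

## 4. Observing only that the vote goes on

In this section we prove Theorem 1. Put
$$R=\lceil\sqrt{\Gamma/n}\rceil,\qquad\eta=\sqrt{n\Gamma},\qquad\Delta=nR\log2,\qquad M=\Gamma-(n+1)\eta-(3n+2)\Delta .$$
We may assume $\Gamma>12n\eta$, as otherwise the claimed bound is at least one. Then $\Delta\le2\eta$ and $M>\Delta$.

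### 4.1. The policy

At ballot $r$ an agent knows only her signal and that the ballot is being held. Her vote is thus a function of $X^i$, which we regard as defined whether or not the ballot takes place. Let $W^i_r$ be her cell after $r$ votes, ignoring cells of probability zero. Define
$$u^i_r=-\log\mathbb P^+[W^i_r],\quad v^i_r=-\log\mathbb P^-[W^i_r],\quad U_r=\sum_iu^i_r,\quad V_r=\sum_iv^i_r .$$
These are nondecreasing in $r$ and vanish at $r=0$.

The moderator secretly draws an exponential random variable $\xi$ with mean one. After ballot $r$ he tests whether
$$\min\{U_r,V_r\}+\xi\ge r\eta .$$
If the test passes and $r<R$, he announces "again". Otherwise he announces the verdict $+$ if $U_r\le V_r$, and $-$ if not.

### 4.2. The agents' beliefs

The first $r$ tests pass exactly when $\xi\ge c_r$, where
$$c_r=\max_{0\le k\le r}\big(k\eta-\min\{U_k,V_k\}\big).$$
Given the votes, this has probability $e^{-c_r}$. Let
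$$\alpha^i_r=-\log\mathbb E^+[e^{-c_r}\mid X^i],\qquad\beta^i_r=-\log\mathbb E^-[e^{-c_r}\mid X^i].$$
Both are functions of $W^i_r$. At ballot $r+1$, agent $i$ compares $L^i$ with the threshold $\alpha^i_r-\beta^i_r$.

Now $e^{-\alpha^i_r-u^i_r}$ is the sum of $e^{-U_r-c_r}$ over the other agents' vote histories. There are at most $e^\Delta$ terms, each at most $e^{-r\eta}$. The same holds in the other state, so in every vote history
$$r\eta-\Delta\le\alpha^i_r+u^i_r\le U_r+c_r,\qquad r\eta-\Delta\le\beta^i_r+v^i_r\le V_r+c_r .\tag{3}$$

The following inequality will control the sum of the thresholds.

**Lemma 5.** *Let $h_k$ and $v^1_k,\dots,v^n_k$ be nondecreasing in $k\in\{0,\dots,r\}$, with $h_k\le c+\sum_iv^i_k$ for all $k$. Then*
$$\sum_i\max_{k\le r}(h_k-v^i_k)\le(n-1)h_r+c .$$

*Proof.* Let $k_i$ attain the $i$th maximum, and let $k_*=\min_ik_i$. Then $\sum_ih_{k_i}\le h_{k_*}+(n-1)h_r$, while $\sum_iv^i_{k_i}\ge\sum_iv^i_{k_*}\ge h_{k_*}-c$. $\square$

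Say that a vote history *stalls* at $r\ge1$ if $U_r+c_{r-1}<r\eta$.

**Proposition 6.** *For every $r\le R$ and every vote history:*

*(a) If $v^i_r<M$, then $\beta^i_r\le\max_{0\le k\le r}(k\eta-v^i_k)+\Delta$.*

*(b) If the history stalls at $r$ and $v^i_r<M$ for all $i$, then $V_r\ge M+\Delta$.*

*Proof.* Part (a) is trivial for $r=0$. We prove the two parts by a joint induction.

*Part (a) at $r-1$ implies part (b) at $r$.* Let $m^i=\alpha^i_{r-1}-\beta^i_{r-1}$. By (3),
$$\sum_i\alpha^i_{r-1}\ge n(r-1)\eta-U_{r-1}-n\Delta .$$
By (a) and Lemma 5,
$$\sum_i\beta^i_{r-1}\le(n-1)(r-1)\eta+c_{r-1}+n\Delta .$$
Since the history stalls, subtraction gives
$$\sum_im^i\ge-\eta-2n\Delta .\tag{4}$$

Next, (3) and the stall give $\alpha^i_{r-1}\le U_r-u^i_r+c_{r-1}<r\eta-u^i_r$. Also $\beta^i_{r-1}\ge(r-1)\eta-\Delta-v^i_r$. Hence $m^i\le v^i_r-u^i_r+\eta+\Delta$. It follows that
$$\mathbb E^-\big[\min\{1,e^{L^i-m^i}\};\,W^i_r\big]\ge e^{-v^i_r-\eta-\Delta}.\tag{5}$$
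Indeed, if agent $i$ votes $+$ at ballot $r$, then $L^i\ge m^i$ on her cell and the left side equals $e^{-v^i_r}$. If she votes $-$, then $L^i\le m^i$ on her cell and the left side equals $e^{-m^i-u^i_r}$.

Multiply (5) over $i$. By independence and (4),
$$e^{-V_r-n(\eta+\Delta)}\le\mathbb E^-\big[\min\{1,e^{\sum_iL^i-\sum_im^i}\}\big]\le2\varepsilon\,e^{\eta+2n\Delta}.$$
As $\log2\le\Delta$, this gives $V_r\ge M+\Delta$.

*Part (b) at $1,\dots,r$ implies part (a) at $r$.* Keep agent $i$'s votes, which determine $\beta^i_r$. Give every other agent the sequence of $r$ votes that is most likely in state $-$. In this new history $\sum_{j\ne i}v^j_r\le\Delta$. Thus every $v^j_r$ is below $M$, and $V_r<M+\Delta$.

By (b), the new history does not stall at any $k\le r$. Therefore $c_k=\max\{c_{k-1},k\eta-V_k\}$ for these $k$, and so $c_r\le\max_k(k\eta-v^i_k)$. Finally, (3) applied to the new history gives $\beta^i_r\le c_r+\Delta$. $\square$

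*Proof of Theorem 1.* Condition on $\Theta=-$. If test $r$ is the first to fail and the verdict is $+$, then $\xi\ge c_{r-1}$ and $U_r+\xi<r\eta$, so the history stalls at $r$. Then $V_r\ge M$, either because some $v^i_r\ge M$ or by Proposition 6(b). There are at most $2e^\Delta$ vote histories of length at most $R$, so this event has probability at most $2e^{\Delta-M}$.

All $R$ tests pass with probability $\sum e^{-V_R-c_R}\le e^{\Delta-R\eta}\le e^{\Delta-M}$. The error probability is therefore at most
$$3e^{\Delta-M}\le3\varepsilon\,e^{7(n+1)\eta}\le\varepsilon\,e^{12n\eta}.$$
Exchanging the names of the states gives the same bound when $\Theta=+$. $\square$

## 5. Several deadlines: the cost of being right early

We now turn to repeated signals and prove that the condition in Theorem 2 is necessary. Fix policies that attain $(E_1,\dots,E_K)$. Call an event *typical* if its $\mathbb P^-$-probability tends to one as $T\to\infty$.

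Under $\mathbb P^-$, the process $e^{S^i_t}$ is a nonnegative martingale in agent $i$'s filtration, with $S^i_0=0$. By the maximal inequality, for every $k$ and $\delta>0$, typically
$$S^i_t\le S^i_{t_k}+\delta T\quad\text{for all }t\ge t_k .\tag{6}$$

**Proposition 7.** *For every $k\ge0$ and $\delta>0$, typically $S^i_t\le-(\sigma_k-\delta)T$ for all $i$ and all $t\ge t_k$. Moreover, $E_k\le ng_k$ for every $k\ge1$.*

*Proof.* The case $k=0$ is (6). Let $k\ge1$ and assume the claim for smaller indices. Fix $\delta\in(0,s_1)$ and put $t_*=\lfloor\delta T\rfloor$.

Agent $i$'s *record* consists of her actions and messages through $t_k$ and her signals through $t_*$. Let $\widetilde W^i$ be the set of her signal sequences consistent with it. Call the record *good* if

1. $L^i_{t_*}\le-\frac34\mu\delta T$;
2. $A^i_t=-$ for $t_*<t\le t_k$;
3. $S^i_t\le-(\sigma_{l-1}-\frac14\mu\delta)T$ whenever $t_{l-1}<t\le t_l$ and $l\le k$.

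All three events are typical. For the first, use the law of large numbers. For the second, the agent does at least as well as in isolation, so $\mathbb P^-[A^i_t=+]\le e^{-a_pt}$. The third is the induction hypothesis.

If the record is good, then $\widetilde W^i$ contains every continuation of her first $t_*$ signals for which
$$L^i_t-L^i_{t_*}\le(\sigma_{l-1}+\tfrac14\mu\delta)T\quad\text{whenever }\max\{t_*,t_{l-1}\}<t\le t_l,\ l\le k .\tag{7}$$
Indeed, along such a continuation her posterior log-likelihood ratio stays negative.

Take a minimizer $y$ in (2) with all $y_l\le\mu$. Tilt the signals after $t_*$ so that in $(t_{l-1},t_l]$ they equal $+$ with probability $\frac12+\frac{y_l}{2\ell}$. With tilted probability tending to one, (7) holds and the log-likelihood ratio of the tilted law to $\mathbb P^+$ is at most $g_kT+o(T)$. Hence, with $\kappa=1+\log(1/q)$ and $T$ large, every good record satisfies
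$$\mathbb P^+[\widetilde W^i]\ge q^{t_*}e^{-g_kT-o(T)}\ge e^{-(g_k+\kappa\delta)T}.$$

By (1), the $n$ records together have likelihood ratio $\prod_i\mathbb P^+[\widetilde W^i]/\mathbb P^-[\widetilde W^i]$. Summing over good records gives
$$\mathbb P^+[A^1_{t_k}=-]\ge(1-o(1))\,e^{-n(g_k+\kappa\delta)T}.$$
As $\delta$ is arbitrary, $E_k\le ng_k$.

Agent $i$'s record alone has likelihood ratio $e^{S^i_{t_k}}\,\mathbb P^+[\widetilde W^i]/\mathbb P^-[\widetilde W^i]$. Let $B$ be the event that it is good and $S^i_{t_k}>-(E_k-g_k-2\kappa\delta)T$. Then
$$e^{-E_kT+o(T)}\ge\mathbb P^+[B]\ge e^{-(E_k-\kappa\delta)T}\,\mathbb P^-[B],$$
so $\mathbb P^-[B]\to0$. Since $\delta$ is arbitrary, this, (6) and the claim for $k-1$ give the claim for $k$. $\square$

## 6. Several deadlines: an optimal policy

Assume that $E_k\le ng_k$ for all $k$. The $g_k$ are positive and nondecreasing, so $\sigma_k\le(n-1)g_k$. Raising $E_k$ to $\sigma_k+g_k$ changes neither $\sigma$ nor $g$. We may therefore assume that
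$$0<E_1\le\dots\le E_K,\qquad E_k=\sigma_k+g_k\le ng_k\le na_ps_k .$$

Fix $\delta\in(0,E_1)$, and put
$$N=T^{1/3},\qquad\eta=T^{2/3},\qquad H_k=\lfloor(E_k-\delta)N\rfloor+k .$$
In this section we measure log-probabilities in units of $\eta$, and $T$ is large. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over histories.

The policy of Section 4 may produce verdicts that are more convincing than the targets require, which harms later deadlines. We therefore release each verdict gradually, and let the moderator imitate such a release at a price.

### 6.1. The policy

Meeting $k$ starts in period $t_k-2H_K-1$. Each of its periods is a ballot, followed by a *move* of the moderator. Actions outside the meetings are ignored, and cells refer to ballots only.

The moderator keeps two counters $z\le h$, a *mode* in $\{0,+,-\}$, and the total price $c$ of his moves. All start at $0$. He computes the integers
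$$u^i=\big\lfloor-\eta^{-1}\log\mathbb P^+[W^i]\big\rfloor,\qquad v^i=\big\lfloor-\eta^{-1}\log\mathbb P^-[W^i]\big\rfloor,$$
$$U=c+\sum_iu^i,\qquad V=c+\sum_iv^i,\qquad D=\min\{U,V\}.$$
Write $x_+=\max\{x,0\}$. The moves are as follows.

- **Raise $z$** by one. This is available if $z<h$, at price $(z+1-D)_+$. If it makes $z=h$, the mode becomes $0$.
- **Raise $h$** by one. This is available in mode $0$, at price $(h+1-D)_+$.
- **Close for $+$.** This is available if $U\le z$, and is free. The mode becomes $+$ and $h$ rises by one. Each remaining move of this meeting raises $h$ by one, for free.
- **Close for $-$.** This is the mirror image, available if $V\le z$.

Unless a closing is in progress, he picks an available move with probability proportional to $e^{-\eta\cdot\text{price}}$. Meeting $k$ ends when $h=H_k$.

After each move, every agent is told $z$ and $h$, and privately receives a *report*. In mode $+$ or $-$ the report is the mode. In mode $0$ the reports are independent and uniform on $\{0,+,-\}$. By convention the initial report is $0$.

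Each move raises $z+h$ by one, so there are at most $2H_K$ moves in all, and each meeting ends before its deadline. A nonzero mode implies $z<h$. Some move is always free: a closing if $D\le z$, and otherwise raising $z$ (if $z<h$) or $h$ (if $z=h$). Thus the probability of a move lies between $\frac14e^{-\eta\cdot\text{price}}$ and $e^{-\eta\cdot\text{price}}$. The prices ensure that
$$D\ge z\ \text{ always},\qquad D\ge h\ \text{ in mode }0 .\tag{8}$$

A *run* is an initial sequence of votes, moves and reports that has positive probability. There are $e^{O(N)}=e^{o(\eta)}$ runs. By (1), each has probability at most $e^{-\eta U}$ in state $+$ and at most $e^{-\eta V}$ in state $-$.

### 6.2. The agents' beliefs

For agent $i$, put $\alpha^i=-\eta^{-1}\log Q^+$, $\beta^i=-\eta^{-1}\log Q^-$ and $m^i=\alpha^i-\beta^i$. These change only at moves. She votes by comparing $L^i_t$ with $\eta m^i$. Let $z^i=h$ if her last report was $0$, and $z^i=z$ otherwise.

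By (8), every run consistent with her messages has $D\ge z^i$. Summing over these runs gives the lower bounds below, and keeping only the actual run gives the upper bounds:
$$z^i-2\le\alpha^i+u^i\le U+n,\qquad z^i-2\le\beta^i+v^i\le V+n .\tag{9}$$
These hold right after a move. They remain true after the next ballot, because all the $u^j$ and $v^j$ are nondecreasing.

Right after a ballot in period $t$, define
$$\Psi^i(\lambda)=-\eta^{-1}\log\mathbb E^-\big[e^{\lambda L^i_t};\,W^i\big].$$
Thus $v^i=\lfloor\Psi^i(0)\rfloor$ and $u^i=\lfloor\Psi^i(1)\rfloor$. In meeting $k$ we have $t/\eta=s_kN-o(1)$, so
$$\Psi^i(1/2)\ge a_ps_kN-1 .\tag{10}$$

The next two lemmas are proved in the appendix. The first is the analogue of (5), and the second is the dual of (2).

**Lemma 8.** *If $U\le z^i$ right after a ballot, then for $0\le\lambda\le\lambda'\le1$,*
$$\Psi^i(\lambda)\ge\Psi^i(\lambda')+(\lambda'-\lambda)m^i-n-3 .$$

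**Lemma 9.** *For $1\le f\le l\le K$ there are $\frac12=\lambda_f\ge\lambda_{f+1}\ge\dots\ge\lambda_{l+1}=0$ such that*
$$g_l\le a_ps_f+\sum_{r=f+1}^l\Big[(s_r-s_{r-1})\Lambda(\lambda_r)-(\lambda_r-\lambda_{r+1})\sigma_{r-1}\Big].$$

### 6.3. Shadow runs

Let $h^-=z$ in mode $-$, and $h^-=h$ in the other two modes. Let $b^i\ge0$ be the largest value that $h^--v^i$ has taken so far, at the start or right after a move.

A *shadow* of a run, for agent $i$, is a run of the same length with three properties.

- Agent $i$ casts the same votes and receives the same messages as in the original run.
- Every other agent is always told the true mode of the shadow. Each of her votes has $\mathbb P^-$-probability at least $1/2$, given her previous cell.
- The moderator closes for $-$ exactly when he does in the original run. His mode is $-$ when the original mode is $-$, and $0$ otherwise.

In a shadow, $v^j=0$ for $j\ne i$, since $2^{-2H_K}>e^{-\eta}$.

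**Proposition 10.** *After every move of every run:*

*(a) $V\ge h^-$.*

*(b) For each $i$ there is a shadow with total price $b^i$.*

*The mirror images of (a) and (b), with the two states exchanged, also hold.*

*Proof.* We argue by induction on the number of moves, for all runs at once. The empty run is trivial. By symmetry it suffices to carry out the step for (a) and (b).

Consider any run for which the statement is known, followed by one more ballot. The shadow's contribution to $Q^-$ is at least $e^{-\eta b^i-O(N)}$, so $\beta^i\le b^i+1$. By (9), after each ballot so far,
$$m^i\ge z^i-u^i-b^i-3 .\tag{11}$$
In mode $+$ we have $V\ge h>z$, so closing for $-$ is unavailable. Likewise, closing for $+$ is unavailable in mode $-$. In mode $0$ a closing requires $z=h$, by (8). In particular $h^-$ never decreases.

**Claim 11.** *If $n-1$ of the agents have $v^j=0$ and last report $0$, then $U>h$.*

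Suppose that $U\le h$, and that the ballot belongs to meeting $k$. Each of these agents has $z^j=h$ and $b^j\le h$, so (11) gives $m^j\ge-u^j-3$. Apply Lemma 8 with $\lambda=0$ and $\lambda'=1/2$. Since $\Psi^j(0)<1$, (10) gives $u^j\ge2a_ps_kN-O(1)$. As $2(n-1)\ge n$, we get $U\ge E_kN-O(1)>H_k>h$, a contradiction.

**Claim 12.** *If closing for $+$ is available in meeting $k$, then $V\ge H_k$.*

The mode is $0$ or $+$. In the first case let $f=k$. In the second, let $f<k$ be the meeting in which the mode last changed from $0$ to $+$. Each of the meetings $f,\dots,k-1$ then ended by closing for $+$.

For $f\le l\le k$, a subscript $l$ will denote values right after the ballot of meeting $l$ at which its closing began. For $l=k$ this is the present ballot. Thus $U_l\le z_l$. At the first of these ballots $h^-=h=z_f$, so (a) and Lemma 5 give
$$\sum_ib^i_f\le(n-1)z_f+c_f .\tag{12}$$

Put $\bar\sigma_f=0$, and $\bar\sigma_l=\sigma_{l-1}$ for $l>f$. We show by induction on $l$ that
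$$b^i_l\le b^i_f+\bar\sigma_lN\quad\text{for all }i.\tag{13}$$
This is trivial for $l=f$. Assume it for $f,\dots,l$. For $f\le r\le l$, put $d^i_r=m^i_r+\bar\sigma_rN$. By (11),
$$d^i_r\ge z_r-u^i_r-b^i_f-3 .$$
Since $c_r+\sum_iu^i_r\le z_r$, and $z$ and $c$ are nondecreasing, this and (12) give
$$d^i_r\ge-b^i_f-3,\qquad\sum_id^i_r\ge-3n .\tag{14}$$

Take the multipliers of Lemma 9. By Lemma 8,
$$\Psi^i_r(\lambda_{r+1})\ge\Psi^i_r(\lambda_r)+(\lambda_r-\lambda_{r+1})m^i_r-n-3 .$$
Cells are nested and new signals are independent of old ones, so for $r>f$,
$$\Psi^i_r(\lambda_r)\ge\Psi^i_{r-1}(\lambda_r)+(s_r-s_{r-1})N\Lambda(\lambda_r)-1 .$$
Chain these inequalities, starting from (10) in meeting $f$, and apply Lemma 9. The result is
$$v^i_l\ge g_lN+\sum_{r=f}^l(\lambda_r-\lambda_{r+1})\,d^i_r-O(1).\tag{15}$$

The weights in (15) are nonnegative and sum to $1/2$. The first bound in (14) therefore gives $v^i_l\ge g_lN-b^i_f/2-O(1)$, and so
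$$H_l-v^i_l\le(\sigma_l-\delta)N+b^i_f/2+O(1)\le\sigma_lN+b^i_f .$$
If $l<k$, then $h\le H_l$ until the closing of meeting $l+1$ begins. Hence $b^i_{l+1}\le\max\{b^i_l,H_l-v^i_l\}$, which proves (13) for $l+1$.

Finally, sum (15) over $i$ at $l=k$ and use the second bound in (14). This gives $V\ge ng_kN-O(1)\ge H_k$, proving the claim.

*The step for (a).* During a closing for $+$, use Claim 12 at its start and the monotonicity of $V$. If the move raises $z$ and leaves the mode at $+$, then $h^-$ is unchanged. In the remaining cases the new mode is $0$ or $-$, and (8) applies.

*The step for (b).* Extend the shadow by one ballot. Agent $i$ repeats her real vote, and each other agent casts her more likely vote in state $-$. Mark the shadow's quantities with primes. Then $V'=b^i+v^i$. Moreover $V'\le V$, by (a) and the monotonicity of $V-v^i$.

Suppose that the real move begins or continues a closing for $-$. The shadow can do the same, since $V'\le V$. Neither its price nor $b^i$ changes.

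Otherwise, let the shadow raise the same counter as the real move, without closing, and let $x$ be the new value of that counter. This move is available: if the counter is $h$, then the real mode is not $-$, so the shadow is in mode $0$.

We claim that $U'\ge x$. If the shadow is in mode $0$, this is Claim 11. If it is in mode $-$, the counter is $z$, and $U'\ge h\ge z+1$ by the mirror image of (a).

The price of the shadow's move is therefore $(x-V')_+$, and its total price becomes $\max\{b^i,x-v^i\}$. This is the new value of $b^i$. Indeed, either $x$ is the new value of $h^-$, or $h^-$ is unchanged and at least $x$.

Finally, the required reports have positive probability, because in mode $0$ all reports do. $\square$

*Proof of Theorem 2.* Necessity is Proposition 7. For sufficiency, consider an agent who after meeting $k$ guesses $-$ if her last report is $-$, and $+$ otherwise.

In state $-$ she errs only if the mode is $0$ or $+$, and then $V\ge H_k$ by Proposition 10. In state $+$ she errs only if the mode is $0$ or $-$, and then $U\ge H_k$. Summing over runs, her error probability is at most
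$$e^{-\eta H_k+o(\eta)}=e^{-(E_k-\delta)T+o(T)}.$$
Her actual action at $t_k$ is at least as accurate. Letting $\delta$ tend to zero slowly with $T$ completes the proof. $\square$

## 7. Conclusion

Coarse actions and myopic behavior do not by themselves prevent a group from using all of its information. What limits the group is the demand that its members be accurate early as well as late, and Theorem 2 gives the exact trade-off.

Our moderator knows the signal distributions, commits to his policy, and reacts to the votes. We do not know whether a schedule of observations fixed in advance can be fully efficient for every $n$. We have not treated patient agents, who might misreport in order to prolong a meeting, or more than two states. The smallest possible loss factor in Theorem 1 is also open.

## Appendix A. Additional proofs

*Proof of Lemma 8.* If agent $i$ voted $+$, then $L^i_t\ge\eta m^i$ on her cell, and the inequality holds even without the term $-n-3$.

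Suppose that she voted $-$, so that $L^i_t\le\eta m^i$ on her cell. Then
$$\Psi^i(\lambda)\ge\Psi^i(0)-\lambda m^i,\qquad\Psi^i(1)\ge\Psi^i(\lambda')-(1-\lambda')m^i .$$
By (9) and $U\le z^i$, we have $m^i\le v^i-u^i+n+2$. Hence $\Psi^i(0)\ge\Psi^i(1)+m^i-n-3$. Add the three inequalities for $\Psi^i$. $\square$

*Proof of Lemma 9.* The program (2) for $g_l$ has a finite convex objective and feasible linear constraints, so it has Lagrange multipliers $w_1,\dots,w_l\ge0$. With $\nu_r=w_r+\dots+w_l$,
$$g_l=\sum_{r\le l}\Big[(s_r-s_{r-1})\min_{y\ge0}\{I(y)+\nu_ry\}-w_r\sigma_{r-1}\Big].$$
Put $\lambda_r=\min\{\nu_r,1/2\}$ and $\lambda_{l+1}=0$. Taking $y=\Lambda'(\lambda_r)$ shows that the inner minimum is at most $\Lambda(\lambda_r)$. Also $w_r\ge\lambda_r-\lambda_{r+1}\ge0$. Bound each term with $r\le f$ by $(s_r-s_{r-1})a_p$, and then reset $\lambda_f$ to $1/2$. $\square$

*Proof of Corollary 3.* (1) We have $g_K\le a_ps_K$, with equality if $\sigma_{K-1}=0$. If $\sigma_{K-1}>0$, then a small $y_K>0$ is feasible in (2), and the inequality is strict. By induction, $\sigma_{K-1}=0$ exactly when $E_k\le a_ps_k$ for all $k<K$, and in that case every $g_k$ equals $a_ps_k$. Now apply Theorem 2.

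(2) For sufficiency take $\gamma=nx$. Suppose that $\sigma_{k-1}\le(n-1)xs_k/\rho$, as holds for $k=1$. By Jensen's inequality and the last constraint in (2),
$$g_k\ge s_kI(\sigma_{k-1}/s_k)\ge xs_k .$$
Hence $E_k\le ng_k$ and $\sigma_k\le(n-1)xs_k$, which continues the induction.

For necessity, let $\bar g=\limsup_kg_k/s_k$ and $w=(\gamma-\bar g)_+$. Theorem 2 gives $\bar g\ge\gamma/n$, so $w\le(n-1)\gamma/n$.

If $0\le y<w/\rho$, then $\sigma_{k-1}\ge ys_k$ for all $k$ beyond some $k_0$. Slopes equal to $0$ up to $k_0$ and to $y$ afterwards are then feasible in (2), so $\bar g\le I(y)$. Thus $\bar g\le I(w/\rho)$, and this also holds when $w=0$.

It follows that $\gamma\le w+I(w/\rho)$. The right side increases in $w$, because $I$ is $\frac12$-Lipschitz. Replacing $w$ by $(n-1)\gamma/n$ gives
$$\frac\gamma n\le I\Big(\frac{n-1}\rho\cdot\frac\gamma n\Big),$$
and therefore $\gamma/n\le x$. $\square$
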